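\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}
\title{Epidemic control with the fewest lockdowns:\\ a min--max theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short lockdowns can hold the number of infected people near a target. Bisiacco and Pillonetto designed a sliding-mode law for this purpose, and its precision improves as lockdowns become more frequent. We determine the best trade-off that any law can offer. Fix a horizon, measured in cumulative infectious time, and a corridor for the infected that some policy can respect. We prove that \emph{the least number of lockdowns that keeps the epidemic inside the corridor equals the largest number of waves that any policy can drive across it}. The identity is exact and includes the depletion of susceptibles. It holds for all SEIR and SAIR models, and for the SEAIR model under an explicit condition on the rates, which we show to be sharp. For the same models, started at the target equilibrium, the least error achievable with $N$ lockdowns is asymptotic to $(K/N)^r$, where $r$ is the number of infected classes and $K$ is explicit. With fixed gains and a small switching threshold, the sliding-mode law run up to herd immunity has an error of order at least $N^{-(r+1)/2}$. It can therefore be improved by an unbounded factor. A finite bound for the Italian parameters suggests that the room for improvement is small at a precision of $20\%$.
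\end{abstract}
\end{frontmatter}

\section{Introduction}

During the COVID-19 pandemic several governments chose to alternate brief, severe lockdowns with periods of almost normal life. Each new closure has a cost that does not depend on its length, since schools, firms and travel must be stopped and restarted. A government that follows this route needs to know how many closures are unavoidable.

Bisiacco and Pillonetto \cite{BP} formalized the strategy as a sliding-mode law for the SEIR, SAIR and SEAIR models. They measure its precision by the largest relative deviation of the infected from a target $I_0$. With Italian parameters they report about $20\%$ when two weeks of lockdown alternate with almost two months of freedom, and a smaller deviation with a shorter cycle. Their paper and its sequel \cite{BP2} study convergence to the target. They do not ask whether another law could be as precise with fewer lockdowns.

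This paper answers that question. Imagine a second government, with the same powers, that tries to make the epidemic swing as often as possible between the two edges of the prescribed corridor. We show that the number of waves it can produce is exactly the number of lockdowns that the first government needs. This holds for every feasible corridor in the SEIR and SAIR models. For the SEAIR model we find precisely the rates for which it always holds, and they include those of \cite{BP}. For these models we then describe a best schedule with $N$ lockdowns and, starting from equilibrium, compute its precision as $N$ grows.\\

Exact results on the timing of lockdowns mostly concern the SIR model. They cover a single intervention \cite{Morris}, graded restrictions under a capacity constraint \cite{Miclo} and, closest to our problem, the lowest peak attainable with a given number of complete lockdowns \cite{Sontag}. In control theory, bang-bang funnel controllers keep a nonlinear system in a corridor with locally finitely many switches \cite{LT}. Periodic impulsive regimes that touch both edges of a corridor have recently been obtained for linear third-order chains \cite{MP}. Levant \cite{Levant} related sliding accuracy to a power of the switching interval, which explains the exponent $r$ in our asymptotic formula. Sager and Zeile \cite{SZ} bound the integrated control error caused by a limit on switches. To our knowledge, the exact minimal number of switches for a corridor has not been found for any of the three models considered here.

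Our method comes from linear approximation theory, where equioscillating perfect splines solve the analogous problems for integrators and totally positive kernels \cite{Tikh,Pinkus,Kov}. We also use H\"ormander's asymmetric splines \cite{Hor}, Fan's parity argument \cite{Fan}, and the idea that cooperative tridiagonal systems do not create sign changes \cite{Smillie,MS}. The epidemic models are not even monotone in the contact rate. The new observation is that their solutions obey a full sign-change principle when compared at equal cumulative infectious time. This clock goes back to Kermack and McKendrick \cite{KM}. For the SIR model, the failure of monotonicity and its recovery after a change of time are discussed in \cite{CP}.

Section \ref{Models} introduces the models and the problem, and Section \ref{Results} states and discusses the results. All proofs are in the Appendix, after the Conclusions.

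\section{Epidemic models and lockdown schedules}\label{Models}

Let $S,E,A,I$ be the fractions of susceptible, exposed, asymptomatic and infected people, and let $Y$ be the fraction able to transmit. Omitting the removed class, the models of \cite{BP} consist of $\dot S=-\beta SY$ together with
\begin{align*}
\text{SEIR:}\quad&\dot E=\beta SY-\epsilon E,\quad \dot I=\epsilon E-\gamma I,\quad Y=I;\\
\text{SAIR:}\quad&\dot A=\beta SY-(\epsilon_1+\epsilon_2)A,\quad \dot I=\epsilon_1A-\gamma I,\quad Y=A+I;\\
\text{SEAIR:}\quad&\dot E=\beta SY-\epsilon E,\quad \dot A=\epsilon E-(\epsilon_1+\epsilon_2)A,\\
&\dot I=\epsilon_1A-\gamma I,\quad Y=A+I.
\end{align*}
All rates are positive. The initial state is fixed, with positive entries of sum at most one. The number of infected classes is $r=2$ for SEIR and SAIR and $r=3$ for SEAIR. We set
$$
g=\epsilon_1+\gamma,\qquad c=\frac{\epsilon_1+\epsilon_2}{g},\qquad
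(\rho,\nu)=\begin{cases}(\gamma,\epsilon)&\text{SEIR},\\ (c\gamma,g)&\text{SAIR},\\ (c\gamma,\epsilon g)&\text{SEAIR}.\end{cases}
$$
Our positive results use the following condition.
\begin{quote}
{\bf (H)} The model is SEIR, or SAIR, or SEAIR with $\epsilon_2\ge\gamma$ or $\epsilon\ge\epsilon_1+\gamma$.
\end{quote}
The inequality $\epsilon_2\ge\gamma$ says that asymptomatic people heal at least as fast as symptomatic ones. In \cite{BP}, $\epsilon_2=0.07$ and $\gamma=0.05$.\\

The progress of the epidemic is measured by the \emph{clock}
$$
\tau(t)=\int_0^tY(t')\,dt' .
$$
In the SEIR model, $\gamma\tau$ is the fraction removed since the start. Dots denote derivatives in $t$ and primes derivatives in $\tau$. We fix a horizon $\bar\tau>0$ and contact rates $0<\beta_L<\beta_F$ for lockdown and freedom.

A \emph{policy} is a measurable function $\beta:[0,\bar\tau]\to[\beta_L,\beta_F]$. Since the clock is strictly increasing, every run of an open-loop or feedback strategy is described by a policy. The trajectory may stop short of $\bar\tau$ if the epidemic dies out. A \emph{schedule} is a policy that takes only the values $\beta_L,\beta_F$ and switches finitely often. Its \emph{lockdowns} are the maximal intervals on which $\beta=\beta_L$.

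A \emph{corridor} is a pair of continuous functions $0<I_-<I_+$ on $[0,\bar\tau]$, for instance the constants $(1\pm\eta)I_0$. A policy \emph{stays inside} if $I_-<I<I_+$ on all of $[0,\bar\tau]$, and the corridor is \emph{feasible} if some policy does so. A policy \emph{makes $W$ waves} if there are points $\tau_0<\dots<\tau_{2W-2}$ in $[0,\bar\tau]$ with $I\ge I_+$ at those of even index and $I\le I_-$ at the others. Define
\begin{align*}
N^*&=\text{the least number of lockdowns of a schedule that stays inside},\\
W^*&=\text{the supremum of the number of waves made by a policy}.
\end{align*}

To discuss precision, let $I^0$ be the curve of a reference policy $\beta^0$ that reaches $\bar\tau$. The \emph{error} of a policy is $\sup|I/I^0-1|$. We write $\eta_N$ for its infimum over the schedules that reach $\bar\tau$ with at most $N$ lockdowns.

The main example is the ideal sliding mode of \cite{BP}, which we call the \emph{steady setting}. Initially $I=I_0$ and $\dot I=0$, and also $\ddot I=0$ if $r=3$. We assume $\beta_LS(0)<\rho<\beta_FS(0)$ and put $Y_0=Y(0)$. The reference $\beta^0=\rho/S^0$ keeps all infected classes constant, so $I^0\equiv I_0$ and $S^0(x)=S(0)-\rho Y_0x$ after $x$ days. The horizon is
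$$
\bar\tau=Y_0T,\qquad 0<T\le T_h:=\frac{S(0)-\rho/\beta_F}{\rho Y_0},
$$
where $T_h$ is the day on which the reference reaches herd immunity.

Finally, the law of \cite{BP} uses the variable
\begin{equation}\label{law}
s=\dot I+\lambda(I-I_0)\ \ (r=2),\qquad s=\ddot I+\lambda_1\dot I+\lambda_0(I-I_0)\ \ (r=3),
\end{equation}
with positive gains. It locks down when $s$ rises above a threshold $\phi>0$ and reopens when $s$ falls below $-\phi$.

\section{Results}\label{Results}

\subsection{Main theoretical findings}

\head{Theorem 1 [Lockdowns equal waves].} \emph{Under (H), every feasible corridor satisfies
$$
N^*=W^*<\infty .
$$
Conversely, for any SEAIR rates that violate (H) and any $M$, there are contact rates, an initial state, a horizon and a (time-varying) feasible corridor with $N^*\le1$ and $W^*\ge M$.}
\medskip

Every simulation is therefore a certificate. If a run of any law makes $W$ waves across a corridor, no law can stay inside that corridor with fewer than $W$ lockdowns, whatever information it uses. Moreover, the best such certificate gives the exact optimum.

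Call a schedule \emph{$N$-alternating} if it reaches $\bar\tau$ with at most $N$ lockdowns and $I/I^0-1$ takes the values $+\eta,-\eta,\dots,+\eta$ at $2N+1$ increasing points, where $\eta>0$ is its error.

\head{Theorem 2 [A best schedule].} \emph{Assume (H) and $0<\eta_N<1$. An $N$-alternating schedule exists, and every such schedule has error $\eta_N$. For SEIR and SAIR in the steady setting there is only one, and it is given by the rule below.}
\medskip

\noindent\fbox{\begin{minipage}{.96\textwidth}
{\bf Last-moment rule.} Start in freedom and repeat $N$ times:
\begin{itemize}
\item lock down at the last instant at which the coming peak can still be held to $(1+\eta_N)I_0$;
\item reopen at the last instant at which the coming trough can still be held to $(1-\eta_N)I_0$.
\end{itemize}
\end{minipage}}
\medskip

The first part of Theorem 2 allows any reference. It thus also describes a best on/off implementation of a graded plan, such as one computed by optimal control.

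\subsection{How far the sliding-mode law can be improved}

In the steady setting, the strengths of freedom and of lockdown on day $x$ are
$$
a(x)=\nu\big(\beta_FS^0(x)-\rho\big),\qquad b(x)=\nu\big(\rho-\beta_LS^0(x)\big).
$$
Define symmetric functions $m_2,m_3$ by
$$
m_2(a,b)=\frac{ab}{16(a+b)},\qquad m_3(a,b)=\frac{a\,[b(2a+b)]^{3/2}}{72\sqrt3\,(a+b)^3}\quad\text{for }a\le b .
$$

\head{Theorem 3 [Optimal precision].} \emph{Under (H), in the steady setting,
$$
\lim_{N\to\infty}N^r\eta_N=K^r,\qquad K=\int_0^Tm_r\big(a(x),b(x)\big)^{1/r}dx .
$$}

\head{Theorem 4 [Precision of the sliding-mode law].} \emph{In the steady setting with $T=T_h$, run the law (\ref{law}) with fixed gains, starting in freedom. As $\phi\to0$, its number $N_\phi$ of lockdowns tends to infinity and its error is at least $k_1N_\phi^{-(r+1)/2}$, where $k_1>0$ does not depend on $\phi$.}
\medskip

Over the whole epidemic, an error of order at least $N^{-3/2}$ can thus be lowered to $N^{-2}$ for SEIR and SAIR. For SEAIR under (H), an error of order at least $N^{-2}$ can be lowered to $N^{-3}$. No schedule can improve on the constant $K$. The loss in Theorem 4 arises just before herd immunity, where a fixed threshold makes the periods of freedom too long.

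\subsection{A finite bound for the Italian parameters}

Explicit waves give lower bounds for corridors of realistic width.

\head{Corollary 1 [Explicit SEIR bound].} \emph{Consider the SEIR model in the steady setting, with $S(0)+E(0)+I(0)=1$ and $0<\eta<1$. Let $f>0$ and $0<l<\min(\gamma,\epsilon)$ satisfy
$$
(\gamma+f)(\epsilon+f)\le\epsilon\beta_FS_1,\qquad(\gamma-l)(\epsilon-l)\ge\epsilon\beta_L,
$$
where $S_1=1-\gamma I_0T-(1+\eta)I_0\,(\epsilon+\gamma+f)/\epsilon$. Then every schedule that reaches $\bar\tau$ with error below $\eta$ has at least $\lfloor T/D\rfloor$ lockdowns, where
$$
D=\Big(\frac1f+\frac1l\Big)\left[2\eta+(1+\eta)\,\frac{l\ln(1+f/l)+f\ln(1+l/f)}{\gamma+\epsilon-2l}\right].
$$}

The nominal values in \cite{BP} are $\gamma=0.05$, $\epsilon=0.2$, $\beta_F=0.065$, $\beta_L=0.01$ and $I_0=0.002$. For $T=480$ days and $\eta\le0.2$ we may take $f=0.009$ and $l=0.0375$, which gives
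$$
D\le18+294\,\eta\ \text{ days}.
$$
An error below $20\%$ then requires at least six lockdowns, or one per 80 days. An error below $10\%$ requires at least ten. The cycle of roughly two and a half months reported in \cite{BP} at $20\%$ is already of this size.

\subsection{Final remarks on the scope of the results}

\begin{itemize}
\item The lower bound $W^*$ uses only the sign of the difference between two contact rates. It remains valid if the rate fluctuates below $\beta_L$ in lockdown and above $\beta_F$ in freedom, as in \cite{BP2}.
\item A cap without a lower edge is a limiting case. Any curve that reaches $\bar\tau$ has a positive minimum. Under (H), the least number of lockdowns needed to reach $\bar\tau$ strictly below a feasible cap is therefore the value of $W^*$ for all small constant $I_-$.
\item Computing the optimal schedules requires the model parameters, whereas (\ref{law}) does not. We do not claim that a parameter-free law attains $K$, and we do not treat vaccination.
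\end{itemize}

\section*{Conclusions}

Under (H), an epidemic needs exactly as many lockdowns to stay in a feasible corridor as the number of waves it can be made to produce across it. This identity turns the search for lower bounds into the construction of one oscillating curve. It also leads to a best schedule and to its asymptotic precision. The sliding-mode law with fixed gains falls short by an unbounded factor when high precision is required up to herd immunity, although it appears close to the limit at the precision for which it was tuned.

\section{Appendix}

\subsection{Comparing two epidemics}

Put $Z=I$ for SEIR and $Z=A+cI=Y+(c-1)I$ otherwise, and put $E=0$ for SAIR. Direct differentiation gives
\begin{equation}\label{cons}
S'=-\beta S,\qquad S+E+Z+\rho\tau=C,
\end{equation}
where $C$ is fixed by the initial state. Moreover,
\begin{align}
I'&=\epsilon E/I-\gamma&&\text{(SEIR)},\label{e1}\\
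I'&=\epsilon_1-gI/Y&&\text{(SAIR, SEAIR)},\label{e2}\\
Z'&=\epsilon E/Y-\rho&&\text{(SEAIR)}.\label{e3}
\end{align}
For SEAIR we also have $(Y^2/2)'=\dot Y=\epsilon E-\epsilon_2A-\gamma I$. Using (\ref{cons}) and $\epsilon_2-\gamma=g(c-1)$, this becomes
\begin{equation}\label{e4}
(Y^2/2)'=\epsilon(C-\rho\tau-S)-(\epsilon+\epsilon_2)Y+(1-c)(\epsilon-g)I .
\end{equation}

Two elementary facts will be used repeatedly.
\begin{itemize}
\item[(F1)] While $I\ge\iota>0$ and $\tau\le\bar\tau$, calendar time is at most $\bar\tau/\iota$. Each class decays at most exponentially, so the state stays in a compact subset of the positive orthant that does not depend on the policy. Hence a trajectory reaches $\bar\tau$ unless $I$ falls below every positive level. By Gronwall's inequality, it depends continuously on $\beta\in L^1$ on every compact interval where it exists.
\item[(F2)] If $\beta^0$ reaches $\bar\tau$, its curve is a uniform limit of curves of schedules. Indeed, on each of $n$ equal subintervals use one free phase and one lockdown, with the same integral as $\beta^0$. Then $\log S$ changes by $O(1/n)$. By (\ref{cons}), $S$ is the only input of (\ref{e1})--(\ref{e3}), so Gronwall's inequality applies.
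\end{itemize}

The \emph{word} of a schedule lists its phases in order, with $+$ for freedom and $-$ for lockdown.

\head{Proposition 1 [Crossings require switches].} \emph{Assume (H), and let $I,\tilde I$ be the curves of two policies $\beta,\tilde\beta$, on an interval $[0,\tau]$ where both exist.
\begin{itemize}
\item[(i)] If $\beta$ is a schedule and $I-\tilde I$ has strictly alternating signs $\sigma_1,\dots,\sigma_n$ at increasing points, then $\sigma_1\cdots\sigma_n$ is a subsequence of the word of $\beta$.
\item[(ii)] If $\beta\ge\tilde\beta$ on $[0,\tau]$, strictly on a set of positive measure, then $I(\tau)>\tilde I(\tau)$.
\end{itemize}}

\noindent{\bf Proof:} Write $u\to y$ if $y(0)=0$ and $y'=\alpha y+\kappa u$ for bounded functions $\alpha$ and $\kappa>0$. We connect $\beta-\tilde\beta$ to $I-\tilde I$ by a chain of such links.

\head{Step 1 [One link].} The function $\hat y=y\exp(-\int_0^\tau\alpha)$ has the sign of $y$, and $\hat y'$ has the sign of $u$. Suppose $y$ has strictly alternating signs $\sigma_j$ at $\theta_1<\dots<\theta_n$, and let $\theta_0=0$. The increment of $\hat y$ on $(\theta_{j-1},\theta_j)$ has sign $\sigma_j$, so $\sigma_ju>0$ on a subset of that interval of positive measure. An alternating sign pattern therefore passes backwards along a chain. For a schedule, $\beta>\tilde\beta$ forces freedom and $\beta<\tilde\beta$ forces lockdown. So a chain yields (i). It yields (ii) by variation of constants.

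\head{Step 2 [SEIR and SAIR].} Write $\Delta X=X-\tilde X$, $p=-\Delta S$ and $q=\Delta I$. By (\ref{cons}),
$$
p'=-\tilde\beta p+S\,\Delta\beta,\qquad \Delta E+\Delta Z=p .
$$
Thus $\Delta\beta\to p$ in all three models. Equations (\ref{e1}) and (\ref{e2}) give, respectively,
\begin{equation}\label{dq}
q'=\frac{\epsilon}{I}(p-q)-\frac{\epsilon\tilde E}{I\tilde I}\,q,\qquad\quad
q'=\frac{g\tilde I}{Y\tilde Y}\,\Delta Y-\frac gY\,q .
\end{equation}
For SAIR, $\Delta Y=p-(c-1)q$. Hence $p\to q$ for both SEIR and SAIR.

\head{Step 3 [SEAIR].} If $\epsilon_2\ge\gamma$, that is $c\ge1$, take $w=\Delta Z$. Then $\Delta Y=w-(c-1)q$, and (\ref{e3}) gives
$$
w'=\frac\epsilon Y(p-w)-\frac{\epsilon\tilde E}{Y\tilde Y}\big(w-(c-1)q\big).
$$
Otherwise $c<1$ and $\epsilon\ge g$, and we take $w=\Delta(Y^2/2)$. Then $\Delta Y=2w/(Y+\tilde Y)$, and (\ref{e4}) gives
$$
w'=\epsilon p-\frac{2(\epsilon+\epsilon_2)}{Y+\tilde Y}\,w+(1-c)(\epsilon-g)q .
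$$
In both cases, together with (\ref{dq}),
$$
w'=\alpha_{11}w+\alpha_{12}q+\kappa p,\qquad q'=\alpha_{21}w+\alpha_{22}q,
$$
with continuous coefficients, $\alpha_{12}\ge0$ and $\alpha_{21},\kappa>0$. The solution $(v_1,v_2)$ of the unforced system that starts at $(1,1)$ is therefore positive. Its ratio $\chi=v_1/v_2$ satisfies $\chi'=\alpha_{12}+(\alpha_{11}-\alpha_{22})\chi-\alpha_{21}\chi^2$. For $\hat w=w-\chi q$ we obtain
$$
\hat w'=(\alpha_{11}-\chi\alpha_{21})\hat w+\kappa p,\qquad q'=(\alpha_{22}+\chi\alpha_{21})q+\alpha_{21}\hat w .
$$
Thus $p\to\hat w\to q$. \done

\subsection{Existence and optimality of alternating schedules}

Fix a feasible corridor and a policy $\beta^0$ whose curve $I^0$ stays inside. For any policy define
$$
e=\begin{cases}(I-I^0)/(I_+-I^0)&\text{if }I\ge I^0,\\ (I-I^0)/(I^0-I_-)&\text{if }I<I^0,\end{cases}
\qquad h=\min\{1,\sup|e|\}.
$$
By (F1), the policy stays inside if and only if $h<1$, and $|e|$ attains the value $h$. Also, $h$ is continuous in $\beta\in L^1$. When $h<1$ this follows from uniform convergence on $[0,\bar\tau]$, and when $h=1$ from convergence at a point where $|e|=1$.

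\head{Proposition 2 [Alternation].} \emph{Assume (H). For every $N\ge0$ there is a schedule with at most $N$ lockdowns such that either $h=0$, or $e(\tau_j)=(-1)^jh$ at some points $\tau_0<\dots<\tau_{2N}$.}
\medskip

\noindent{\bf Proof:} We may suppose that $h>0$ for all schedules with at most $N$ lockdowns.

\head{Step 1 [Schedules as points of a simplex].} For $0\le j\le2N$, let $\Sigma_j$ be the set of nonnegative vectors $\xi=(\xi_0,\dots,\xi_{2N})$ with sum $\bar\tau$ and $\xi_i=0$ for $i>j$. Each $\xi$ defines a schedule with consecutive phases of lengths $\xi_0,\xi_1,\dots$, where the even phases are free. Let ${\bf w}_j$ be the alternating word $+-+\cdots$ of length $j$. Say that $\xi$ \emph{shows} a word if $e_\xi$ takes those strict signs at increasing points. Proposition 1(i) with $\tilde\beta=\beta^0$ implies that
\begin{itemize}
\item[(a)] no point of $\Sigma_j$ shows $-{\bf w}_{j+1}$;
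\item[(b)] no point of a facet $\Sigma_j\cap\{\xi_i=0\}$ with $i<j$ shows ${\bf w}_j$.
\end{itemize}
For (b), note that deleting any letter of ${\bf w}_{j+1}$ but the last leaves a word of length $j$ different from ${\bf w}_j$.

\head{Step 2 [Labels].} Label $\xi$ with the first instant at which $|e_\xi|=h(\xi)$ and with the sign of $e_\xi$ there. Triangulate $\Sigma_{2N}$ and order the vertices by their instants, breaking ties by a fixed order. Each simplex then \emph{reads} a word, formed by the signs of its vertices in this order.

Suppose that, for arbitrarily fine triangulations, some simplex in a given face reads a given alternating word $\sigma_0\cdots\sigma_n$. Along a subsequence, its vertices converge to one point $\xi$ of that face and their instants converge to $\tau_0\le\dots\le\tau_n$. Up to its labelled instant, each trajectory satisfies $I\ge\min I_-$. By (F1) the trajectory of $\xi$ exists at every $\tau_i$, and by continuity
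\begin{equation}\label{lim}
e_\xi(\tau_i)=\sigma_ih(\xi).
\end{equation}
Since $h(\xi)>0$, the $\tau_i$ are distinct and $\xi$ shows the word. Consequently, in every sufficiently fine triangulation, the words excluded by (a) and (b) are not read by any simplex of the corresponding face.

\head{Step 3 [Parity].} In such a triangulation, let $n_j$ count the $j$-simplices of $\Sigma_j$ that read ${\bf w}_{j+1}$. By (a), $n_0=1$. For $j\ge1$ we count the pairs formed by a $j$-simplex of $\Sigma_j$ and a facet of it that reads ${\bf w}_j$.

A simplex that reads $\pm{\bf w}_{j+1}$ has exactly one such facet. Any other word has two equal adjacent letters. One of them must be deleted, and either choice gives the same word, so the simplex has zero or two such facets. By (a), the number of pairs is congruent to $n_j$ modulo 2.

On the other hand, an interior $(j-1)$-simplex belongs to two $j$-simplices and a boundary one to a single $j$-simplex. By (b), the boundary simplices that read ${\bf w}_j$ all lie in $\Sigma_{j-1}$. The number of pairs is thus also congruent to $n_{j-1}$.

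It follows that $n_{2N}$ is odd. Some simplex reads ${\bf w}_{2N+1}$ in every fine triangulation, and (\ref{lim}) gives the required schedule. \done

\head{Proof of Theorem 1 under (H):} By (F2), $N^*$ is finite. Suppose a schedule stays inside and a policy makes $W$ waves. The difference of their curves has the strict signs $-,+,\dots,-$ at $2W-1$ increasing points. By Proposition 1(i) the schedule has at least $W$ lockdowns. Hence $W^*\le N^*$.

If $N^*\ge1$, apply Proposition 2 with $N=N^*-1$. The resulting schedule cannot stay inside, so $h=1$ and it makes $N+1=N^*$ waves. \done

\head{Proof of Theorem 2:} The same use of Proposition 1(i) shows that
\begin{equation}\label{dvp}
\eta_N\ge\eta\quad\text{if some policy has }(-1)^j\Big(\frac{I(\tau_j)}{I^0(\tau_j)}-1\Big)\ge\eta\ \text{ at }\tau_0<\dots<\tau_{2N}.
\end{equation}
So every $N$-alternating schedule has error $\eta_N$. For existence, choose $\eta_N<\bar\eta<1$ and apply Proposition 2 to the corridor $(1\pm\bar\eta)I^0$. Here $h>0$ because $\eta_N>0$, and (\ref{dvp}) gives $h\bar\eta\le\eta_N$. Thus $h<1$, the schedule reaches $\bar\tau$, and its error is $h\bar\eta$. It is therefore $N$-alternating.

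Now consider SEIR or SAIR in the steady setting, with $N\ge1$. The points $\tau_0,\dots,\tau_{2N-1}$ are interior extrema of $I$. Wherever $\dot I=0$, the one-sided second derivatives are
$$
\ddot I=\nu(\beta S-\rho)I .
$$
Since $\beta_LS<\rho$, each trough lies in the interior of a free phase and has $\beta_FS\ge\rho$. As $S$ decreases strictly, $\beta_FS>\rho$ at the peaks $\tau_0,\tau_2,\dots,\tau_{2N-2}$. These peaks therefore lie in the interiors of $N$ distinct lockdowns. The schedule starts in freedom, since otherwise $\beta\le\beta^0$ up to $\tau_0$, contradicting $I(\tau_0)>I_0$.

There are thus exactly $2N$ switches, and the phase opened by each contains the next of $\tau_0,\dots,\tau_{2N-1}$. Consider a policy that agrees with the schedule up to a switch and then postpones it. By Proposition 1(ii) and (F1), it leaves $[(1-\eta_N)I_0,(1+\eta_N)I_0]$ no later than that next point. This is the last-moment rule. It also gives uniqueness, by looking at the first switch at which two alternating schedules differ. \done

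\subsection{SEAIR models that violate (H)}

\head{Proof of the converse in Theorem 1:} Here $\epsilon_2<\gamma$ and $\epsilon<g$, so $k_0=(1-c)(g-\epsilon)>0$.

\head{Step 1 [A nearly exponential epidemic].} Let $z=g-\epsilon-\epsilon_2$. The numbers $z+\gamma$, $z+\epsilon_1+\epsilon_2$ and $z+\epsilon$ are positive, and hence so are
$$
v_A=\frac{z+\gamma}{\epsilon_1},\qquad v_E=\frac{(z+\epsilon_1+\epsilon_2)v_A}{\epsilon},\qquad B=\frac{(z+\epsilon)v_E}{1+v_A}.
$$
With $v=(v_E,v_A,1)$, the function $(E,A,I)=e^{zt}v$ solves the equations of the infected classes when $\beta S\equiv B$. Let $B$ be one of the two contact rates and $B_1\ne B$ the other. For small $\delta>0$, start from $(E,A,I)=\delta v$ with everyone else susceptible. For $0\le\mu\le1$ define
$$
\beta_\mu=\begin{cases}B_1+\mu(B-B_1),&0\le\tau<\delta^2,\\ B-\mu(B-B_1),&\delta^2\le\tau<2\delta^2,\\ B,&\tau\ge2\delta^2.\end{cases}
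$$
Then $\beta_0$ is a schedule with one lockdown. Its first two intervals last $O(\delta)$ days. On any fixed calendar interval $[0,t^*]$, its trajectory therefore satisfies $(E,A,I)/\delta\to e^{zt}v$ uniformly as $\delta\to0$. In particular, $\dot Y/Y\to z$ and $I/Y\to\vartheta:=1/(1+v_A)$.

\head{Step 2 [A rotating perturbation].} Let $(p,u,q)$ be the derivative of $(-S,Y,I)$ in $\mu$, at $\mu=0$ and at fixed clock. By (\ref{cons}), $p$ has one strict sign on $(0,2\delta^2)$ and vanishes afterwards. Differentiating (\ref{e4}) and (\ref{e2}), and returning to the calendar time of $\beta_0$, we find
$$
\dot u=-\Big(\epsilon+\epsilon_2+\frac{\dot Y}{Y}\Big)u-k_0q+\epsilon p,\qquad \dot q=\frac{gI}{Y}u-gq .
$$
During the first $O(\delta)$ days the transition matrix is close to the identity, so $u\ne0$ at clock $2\delta^2$. Afterwards the system is unforced. Both diagonal coefficients tend to $-g$, so for small $\delta$ the polar angle of $(u,q)$ increases at the rate
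$$
\frac{g\vartheta u^2+k_0q^2}{u^2+q^2}+o(1)\ \ge\ \tfrac12\min(g\vartheta,k_0).
$$
Choose $t^*$ large, then $\delta$ small, and let $\bar\tau$ be the clock of $\beta_0$ at $t^*$. Then $q$ has the strict signs $+,-,\dots,+$ at $2M-1$ increasing points. For small $\mu>0$, the difference between the curves of $\beta_\mu$ and $\beta_0$ has the same signs. A sufficiently thin corridor around the curve of $\beta_0$ thus has $N^*\le1$ and $W^*\ge M$. \done

\subsection{Asymptotic precision}

\head{Proof of Theorem 3:} By (F2), $\eta_N\to0$. Also $\eta_N>0$. Otherwise the continuous function $h$ of the corridor $(1\pm\frac12)I_0$ would vanish on the compact set $\Sigma_{2N}$, whereas $I\equiv I_0$ forces $\beta=\rho/S^0$, which is not a schedule. For large $N$ take an $N$-alternating schedule. Regard $y=I/I_0-1$ as a function of $x=\tau/Y_0\in[0,T]$.

\head{Step 1 [The $r$-th derivative].} By (\ref{e1})--(\ref{e3}), the derivatives of $y$ of order below $r$ are smooth functions of the infected classes, and $y^{(r)}$ is a smooth function of these and of $\beta S$. By (F1), $y^{(r)}$ is bounded uniformly in $N$. Since $y\to0$ uniformly, the Arzel\`a--Ascoli theorem shows that its derivatives of order below $r$ also tend to zero uniformly.

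The infected classes are recovered continuously from these derivatives, through $\epsilon E=I(I'+\gamma)$ for SEIR, $Y=gI/(\epsilon_1-I')$ for the other two models, and $\epsilon E=Y(Z'+\rho)$ for SEAIR. They therefore tend to their equilibrium values, and $S\to S^0$ by (\ref{cons}). At those values the model equations give $y^{(r)}=\nu(\beta S-\rho)$. Hence, uniformly on $[0,T]$,
\begin{equation}\label{nf}
y^{(r)}=a(x)+o(1)\ \text{ in freedom},\qquad y^{(r)}=-b(x)+o(1)\ \text{ in lockdown}.
\end{equation}

\head{Step 2 [Comparison splines].} For constants $a,b>0$, let $\psi$ be a 1-periodic $C^{r-1}$ function with $\psi^{(r)}=a$ on an interval of length $b/(a+b)$ and $\psi^{(r)}=-b$ on the rest of the period. Normalize it so that $\max\psi=-\min\psi$. We check that this maximum is $m_r(a,b)$.

The function $\psi^{(r-1)}$ is a sawtooth between $\pm\zeta$, where $\zeta=ab/(2(a+b))$. For $r=2$ the range of $\psi$ has length $\zeta^2/(2a)+\zeta^2/(2b)=2m_2$. For $r=3$ we may assume $a\le b$, changing the sign of $\psi$ if needed. Centre the first interval at $0$. There, for $|x|\le\zeta/a$, we have $\psi^{(1)}=ax^2/2-\ell$. Since $\psi^{(1)}$ has mean zero,
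$$
\ell=\frac{\zeta^3}{3a^2}+\frac{\zeta^3}{ab}+\frac{2\zeta^3}{3b^2}=\frac{ab(2a+b)}{24(a+b)^2}.
$$
The zeros $\pm\sqrt{2\ell/a}$ lie in that interval because $a\le b$. On the rest of the period, $\psi^{(1)}\ge0$ by concavity. So $\max\psi=\frac23\ell\sqrt{2\ell/a}=m_3$.

Now fix $0<\delta<1$ and a partition of $[0,T]$ into equal intervals $J$. On each we compare $y$ with $\Psi(x)=P^r\psi(x/P)$, built from constants $a_J,b_J$. By repeated use of the mean value theorem, if $y-\Psi$ alternates strictly in sign at $n$ points of $J$, then $(y-\Psi)^{(r)}$ changes sign at least $n-r-1$ times inside $J$.

\head{Step 3 [Lower bound].} Take $a_J=\min_Ja-\delta$ and $b_J=\min_Jb-\delta$, and discard $J$ unless both are positive. Choose $P$ so that $m_r(a_J,b_J)P^r=(1+\delta)\eta_N$. Then $y-\Psi$ alternates at the extrema of $\Psi$, and $J$ contains at least $2|J|/P-2$ of them. By (\ref{nf}), for large $N$ the function $(y-\Psi)^{(r)}$ is positive in freedom and negative in lockdown. So $J$ contains at least $2|J|/P-r-3$ switches. There are at most $2N$ in all, whence
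$$
\liminf_{N\to\infty}N\eta_N^{1/r}\ge(1+\delta)^{-1/r}\sum_J|J|\,m_r(a_J,b_J)^{1/r}.
$$

\head{Step 4 [Upper bound].} Take instead $a_J=\max_Ja+\delta$, $b_J=\max_Jb+\delta$ and $m_r(a_J,b_J)P^r=(1-\delta)\eta_N$. Now $y-\Psi$ alternates at the alternation points of $y$. By (\ref{nf}), $(y-\Psi)^{(r)}$ has the sign opposite to that of $\Psi^{(r)}$, so it changes sign at most $2|J|/P+2$ times in $J$. Thus $J$ contains at most $2|J|/P+r+3$ of the $2N+1$ alternation points, and
$$
\limsup_{N\to\infty}N\eta_N^{1/r}\le(1-\delta)^{-1/r}\sum_J|J|\,m_r(a_J,b_J)^{1/r}.
$$
Let $\delta\to0$ and then refine the partition. Since $b\ge b(0)>0$ and $m_r$ is continuous with $m_r(0,b)=0$, both bounds tend to $K$. \done

\head{Proof of Theorem 4:} We work in calendar time $t\le T$. While $|s|\le\phi$, equation (\ref{law}) makes $I-I_0$ the output of a stable linear filter that starts at rest. So $I-I_0$ and its first $r-1$ time derivatives are $O(\phi)$. These determine the infected classes linearly, so the classes are within $O(\phi)$ of equilibrium. It follows that $\tau=Y_0t+O(\phi)$ and, by (\ref{cons}), that $S=S^0(t)+O(\phi)$. Both $\dot s$ and $d^rI/dt^r$ therefore equal
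$$
I_0a(t)+O(\phi)\ \text{ in freedom},\qquad -I_0b(t)+O(\phi)\ \text{ in lockdown}.
$$
Here $b(t)\ge b(0)>0$ and $a(t)=\nu\beta_F\rho Y_0(T-t)$. For small $\phi$ and $t\le T-\sqrt\phi$, the variable $s$ thus increases in freedom and decreases in lockdown. The bound $|s|\le\phi$ persists on this whole interval, and $\tau<\bar\tau$ there.

On $[0,T/2]$ each phase lasts $O(\phi)$. Hence $N_\phi\ge k_2/\phi$, where the $k_i$ denote positive constants independent of $\phi$.

Next consider the window $[T-2\sqrt\phi,T-\sqrt\phi]$. If it meets two lockdowns, it contains a whole free phase, during which $s$ rises by $2\phi$ at speed $O(\sqrt\phi)$. If it meets at most one, that lockdown occupies only $O(\phi)$ days of it. In either case the window contains a free interval of length $k_3\sqrt\phi$, on which $d^rI/dt^r\ge k_4\sqrt\phi$. The $r$-th finite difference of $I$ over this interval gives
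$$
2^r\max|I-I_0|\ge k_4\sqrt\phi\,\big(k_3\sqrt\phi/r\big)^r .
$$
The error is therefore at least $k_5\phi^{(r+1)/2}\ge k_1N_\phi^{-(r+1)/2}$. \done

\subsection{Explicit SEIR waves}

\head{Proof of Corollary 1:} Put $I_\pm=(1\pm\eta)I_0$, $G(z)=(z+\gamma)(z+\epsilon)$, $k=\gamma+\epsilon-2l$ and $\omega=I_+/k$.

\head{Step 1 [Realizable curves].} Let $I(\tau)$ be $C^1$ and piecewise $C^2$, with $I(0)=I_0$, $I'(0)=0$ and
$$
0<I\le I_+,\qquad -l\le I'\le f,\qquad \omega I''+I'\in\{f,-l\}.
$$
Define
$$
E=\frac{I(I'+\gamma)}{\epsilon},\qquad S=1-\gamma\tau-E-I,\qquad\beta=\frac{II''+G(I')}{\epsilon S}.
$$
Then $E>0$ and $0<S_1\le S\le1$, and substitution shows that the SEIR equations hold. The slope of $G$ is at least $k$ on $[-l,f]$, so
$$
G(-l)\le G(I')-k(l+I')\le II''+G(I')\le G(I')+k(f-I')\le G(f).
$$
The hypotheses now give $\beta_L\le\beta\le\beta_F$. Thus $I$ is the curve of a policy.

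\head{Step 2 [Length of a wave].} Start with $I'=0$ at a level in $[I_-,I_+)$. Use the value $f$ over a clock length $u$, and then the value $-l$ until $I'$ returns to zero. The second part has length $d\le\omega\ln(1+f/l)$. During this time $I$ rises monotonically by $fu-ld$, which is continuous in $u$, zero at $u=0$ and unbounded. We can thus choose $u$ so that the rise ends at $I_+$. Its length is then at most
$$
\frac{I_+-I_-}{f}+\omega\Big(1+\frac lf\Big)\ln\Big(1+\frac fl\Big).
$$
A fall from $I_+$ to $I_-$ obeys the same bound with $f$ and $l$ exchanged. The two bounds add up to $I_0D$. Alternating rises and falls therefore makes at least $\lfloor T/D\rfloor$ waves by the clock $\bar\tau=I_0T$, and Theorem 1 applies. \done

\end{document}
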